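\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\Es}{E^\ast}
\newcommand{\Ph}{\widehat P}
\newcommand{\Qh}{\widehat Q}
\newcommand{\Ot}{\widetilde O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\nm}[2]{\|#1\|_{(#2)}}

\title{Root-$n$ Estimation for the Transformation Model with Length-Biased Data from Two Moments of the Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Survival times from a prevalent cohort are length-biased and censored, and their covariates are often measured with error. For the semiparametric transformation model, Chen (2018) handled these features by simulation-extrapolation. The asymptotic theory there assumes that the measurement error is normal and that the extrapolation function is exactly correct. We remove both assumptions. Our estimator uses one surrogate per subject, no model for the covariates, and only the mean and covariance of the measurement error. It is consistent for every self-decomposable regression error with a finite variance and a positive density, a class that contains the proportional hazards, proportional odds and probit models. Under smoothness and moment conditions, the estimated coefficients are asymptotically normal and the estimated transformation converges to a Gaussian process, both at rate $\sqrt n$ and whatever the size of the measurement error.
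\end{abstract}

\noindent\textbf{Keywords:} Length-biased sampling; measurement error; self-decomposable distribution; transformation model; Wasserstein distance.

\section{Introduction}\label{intro}

A prevalent cohort enrols people who have had an initiating event, such as the onset of a disease, and have not yet failed. Long survivors are therefore over-represented. Write $T^\ast$ for the failure time in the population, $X^\ast$ for a $p\times1$ covariate, and $W^\ast$ for an error-prone measurement of $X^\ast$. Let $(T,X,W)$ be the same variables for an enrolled subject, and let $A$ be the time from onset to enrolment. When incidence is stationary, the law of $(T,X,W)$ has density $t/\mu$ with respect to that of $(T^\ast,X^\ast,W^\ast)$, where $\mu=E(T^\ast)$, and $A$ is conditionally uniform on $(0,T)$. Follow-up ends a time $C$ after enrolment. We observe $n$ independent copies of $(A,Y,\delta,W)$, where $Y=\min(T,A+C)$ and $\delta=I(T\le A+C)$.

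The population follows the transformation model
\begin{equation}\label{model}
H(T^\ast)=-\beta^\top X^\ast+\epsilon ,
\end{equation}
in which the increasing function $H$ and the vector $\beta$ are unknown and the law of $\epsilon$ is specified. Extreme value, logistic and normal errors give the proportional hazards (PH), proportional odds (PO) and probit models. Shen et al.\ (2009) and Wang and Wang (2015) fitted \eqref{model} to length-biased data with exactly measured covariates. Here we allow the additive error
\begin{equation}\label{me}
W^\ast=X^\ast+\eta,\qquad E(\eta\mid X^\ast,\epsilon)=0,\qquad E(\eta\eta^\top)=\Sigma_\eta ,
\end{equation}
with $\Sigma_\eta$ known. The law of $\eta$ is otherwise unknown and may depend on $X^\ast$. A singular $\Sigma_\eta$ accommodates error-free covariates.

Exact corrections that leave the covariate distribution unspecified are known for particular laws of $\epsilon$. For the PH model see Nakamura (1992) and Huang and Wang (2000); Chen and Yi (2021) treated that model under left truncation. For the PO model see Sinha and Ma (2016). These methods exploit the way $\exp(\beta^\top X)$ enters the hazard, and they need exponential moments of $\eta$, either known or recovered from replicates. For general $\epsilon$ and unbiased sampling, Cheng and Wang (2001) made parametric assumptions on the covariates and the measurement errors, Sinha and Ma (2014) used replicates, and Sudheesh et al.\ (2022) used instruments. Mandal et al.\ (2019) considered interval censoring.

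The closest work is Chen (2018), who applied the simulation-extrapolation (SIMEX) method of Cook and Stefanski (1994) to the equations of Wang and Wang (2015). Theorem~2.1 of that paper states consistency and $\sqrt n$ limit laws for the estimators of $\beta$ and $H$. It assumes that $\eta$ is normal and that the extrapolation function chosen by the user is the true one. The true function depends on the unknown covariate distribution, and a working choice such as a quadratic generally leaves a bias that does not vanish with $n$.

In this paper we obtain the four conclusions of that theorem without extrapolation and with no knowledge of $\eta$ beyond \eqref{me}. The structural assumption is instead placed on the known law of $\epsilon$, where it can be checked: this law should be self-decomposable. To our knowledge, no published estimator achieves this for a general class of transformation models, or for the PO model alone, even under unbiased sampling.

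Section~\ref{main} constructs the estimator and states the theory. Section~\ref{examples} verifies the conditions for the standard models, and Section~\ref{disc} discusses the limitations. Conditions and proofs are in the appendices.

\section{Main Results}\label{main}

We first remove the sampling bias and describe a fixed-point property of model \eqref{model}. We then turn this property into an estimator.

\subsection{Construction of the Estimating Function}

Let $S_C$ be the survivor function of $C$ and $w(t)=\int_0^tS_C(s)\,ds$. Since $P(\delta=1\mid T,W)=w(T)/T$,
\begin{equation}\label{ipw}
E\{\delta\,k(Y,W)/w(Y)\}=\mu^{-1}E\{k(T^\ast,W^\ast)\}
\end{equation}
for every integrable $k$. This is the weighting of Shen et al.\ (2009). Let $\widehat S_C$ be the Kaplan--Meier estimator computed from $(Y_i-A_i,1-\delta_i)$, set to zero after the largest $Y_i-A_i$. Define
\[
\widehat w(t)=\int_0^t\widehat S_C(s)\,ds,\qquad
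\widehat p_i=\frac{\delta_i/\widehat w(Y_i)}{\sum_j\delta_j/\widehat w(Y_j)},\qquad
\widehat F(t)=\sum_i\widehat p_iI(Y_i\le t).
\]

The law of $\epsilon$ is \emph{self-decomposable} if for each $\zeta\in(0,1)$ there is a variable $\epsilon_\zeta$, independent of $\epsilon$, such that
\begin{equation}\label{sd}
(1-\zeta)\epsilon+\epsilon_\zeta\stackrel d=\epsilon .
\end{equation}
If $\phi$ is the characteristic function of $\epsilon$, that of $\epsilon_\zeta$ is $\phi(s)/\phi\{(1-\zeta)s\}$, so the law of $\epsilon_\zeta$ is known. Let $(\beta_0,H_0)$ be the true parameter and $V=H_0(T^\ast)$. With $\epsilon_\zeta$ independent of $(X^\ast,\epsilon)$, \eqref{sd} gives
\begin{equation}\label{popfix}
(1-\zeta)V-\zeta\beta_0^\top X^\ast+\epsilon_\zeta\stackrel d=V .
\end{equation}
Replacing $X^\ast$ by $W^\ast$ in \eqref{popfix} adds conditionally centred noise with variance of order $\zeta^2$, whereas $\epsilon_\zeta$ has variance of order $\zeta$. For small $\zeta$ the measurement error therefore has a negligible effect on this equation.

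\subsection{Corrected Estimating Function}

Choose any $\zeta=\zeta_n\in(0,n^{-2/3}]$. Let $U$ be uniform on $(0,1)$, and let $U$, $\epsilon_\zeta$ and the data be independent. The procedure has four stages.

\begin{description}
\item[Stage 1] Ranking\\
Order the uncensored subjects by $Y_i$, and cut $(0,1)$ into consecutive intervals of lengths $\widehat p_i$ in that order. Let $W_n(u)=W_i$ on the interval of subject $i$.

\item[Stage 2] Fixed point\\
For $\beta\in\R^p$ and $Q\in L^2(0,1)$, let $\mathcal S_\beta Q$ be the quantile function, given the data, of
\begin{equation}\label{map}
(1-\zeta)Q(U)-\zeta\beta^\top W_n(U)+\epsilon_\zeta .
\end{equation}
Let $Q_\beta$ be the solution of $Q=\mathcal S_\beta Q$.

\item[Stage 3] Estimation of $\beta$\\
Let $\widehat\beta$ be a root of the corrected least squares equation (cf.\ Fuller 1987)
\begin{equation}\label{ee}
\mathcal U_n(\beta)=\int_0^1W_n(u)\{Q_\beta(u)+\beta^\top W_n(u)-E\epsilon\}\,du-\Sigma_\eta\beta=0,
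\end{equation}
and put $\Qh=Q_{\widehat\beta}$.

\item[Stage 4] Estimation of $H$\\
Fix an even Schwartz function whose Fourier transform equals one on $[-1,1]$, that is, a flat-top kernel (Politis and Romano 1999). Let $J(x)$ be its integral over $(-\infty,x]$. With $h_n=(\log n)^{-2}$, put
\[
\widehat G(v)=\int_0^1J\Big(\frac{v-\Qh(u)}{h_n}\Big)du,\qquad
\widehat H(t)=\inf\{v:\widehat G(v)\ge\widehat F(t)\}.
\]
\end{description}

To see that Stage~2 is well defined, recall that the quantile functions $Q_1,Q_2$ of any two random variables $Z_1,Z_2$ satisfy
\begin{equation}\label{coupling}
\|Q_1-Q_2\|_{L^q(0,1)}\le\|Z_1-Z_2\|_{L^q},\qquad 1\le q\le\infty .
\end{equation}
Thus $\mathcal S_\beta$ is a contraction of $L^2(0,1)$ with factor $1-\zeta$. The fixed point is unique and is reached by iteration from any start. The same inequality gives $\|Q_\beta-Q_{\beta'}\|_{L^2}\le\|(\beta-\beta')^\top W_n\|_{L^2}$, so $\mathcal U_n$ is continuous.

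Several ingredients are borrowed. Solving distributional equations by a Wasserstein contraction is familiar from R\"osler (1991). Quantile matching after adding noise was used for deconvolution by Rigollet and Weed (2019) and Arellano and Bonhomme (2023). Our proofs also use the L\'evy process that drives a self-decomposable law (Jurek and Vervaat 1983) and the associated Stein identity (Arras and Houdr\'e 2019).

\subsection{Theoretical Results}

The conditions are listed in Appendix~\ref{cond}, and the proof is in Appendix~\ref{proof}.

\begin{theorem}\label{thm}
Let $\mathcal I$ be a compact subset of the domain of $H_0$. Under (C1)--(C4), equation \eqref{ee} has a root with probability tending to one, and for any measurable choice of root:
\begin{itemize}
\item[(1)] $\widehat\beta\stackrel p\longrightarrow\beta_0$;
\item[(2)] $\sup_{t\in\mathcal I}|\widehat H(t)-H_0(t)|\stackrel p\longrightarrow0$.
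\end{itemize}
Under (C1)--(C8), the following hold jointly:
\begin{itemize}
\item[(3)] $\sqrt n(\widehat\beta-\beta_0)=n^{-1/2}\sum_i\mathcal B_i+o_p(1)\stackrel d\longrightarrow N\{0,E(\mathcal B_i\mathcal B_i^\top)\}$;
\item[(4)] $\sqrt n(\widehat H-H_0)$ converges weakly in $\ell^\infty(\mathcal I)$ to a centred continuous Gaussian process with covariance $E\{\mathcal H_i(s)\mathcal H_i(t)\}$.
\end{itemize}
The influence functions $\mathcal B_i$ and $\mathcal H_i$ are given in Appendix~\ref{proof}. Under (C1)--(C7) and the weaker condition (C8$'$):
\begin{itemize}
\item[(5)] $|\widehat\beta-\beta_0|+\sup_{t\in\mathcal I}|\widehat H(t)-H_0(t)|=O_p(n^{-1/2+\gamma})$ for every $\gamma>0$.
\end{itemize}
\end{theorem}

Parts (1) and (2) show in particular that two moments of the measurement error identify the model. Condition (C8) asks for slightly more than $E(1/T^\ast)<\infty$. It is needed because short survivors are rarely sampled. The next result, proved in Appendix~\ref{props}, shows that no regular estimator of $H$ can avoid a condition of this kind.

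\begin{proposition}\label{nec}
Consider the PH model with bounded $X^\ast$, and suppose $E(1/T^\ast)=\infty$. Then for no $t$ is there a regular $\sqrt n$-consistent estimator of $H(t)$, even if $X$ is observed and there is no censoring.
\end{proposition}

\section{Examples}\label{examples}

Let $\gamma_a$ and $\gamma_b'$ be independent gamma variables with shapes $a,b>0$ and unit scale.

\begin{proposition}\label{ex}
Let $X^\ast$ be bounded and independent of $\epsilon$. In each case below, $\epsilon$ has moments of all orders and (C2), (C6) and (C7) hold. The same is true after adding a constant to $\epsilon$.
\begin{itemize}
\item[(a)] $\epsilon$ is normal.
\item[(b)] $\epsilon=\log\gamma_a-\log\gamma_b'$.
\item[(c)] $\epsilon=\log\gamma_a$, and for some constant $c$ and all $y>0$,
\begin{equation}\label{doubling}
P(\beta_0^\top X^\ast\le z_0+2y)\le c\,P(\beta_0^\top X^\ast\le z_0+y),\qquad z_0=\operatorname{ess\,inf}\beta_0^\top X^\ast .
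\end{equation}
\end{itemize}
\end{proposition}

Case (a) is the probit model. Case (b) contains the PO model ($a=b=1$) and the whole family with cumulative hazard $r^{-1}\log(1+re^x)$, $r>0$ ($a=1$, $b=1/r$). In these cases any bounded covariate distribution is allowed. Case (c) contains the PH model ($a=1$). Condition \eqref{doubling} is used only for (C7), so consistency does not require it. It holds, for example, when $X^\ast$ takes finitely many values or has a density bounded above and below on a box.

The variable $\epsilon_\zeta$ is explicit in the main models. For standard normal $\epsilon$ it is $N\{0,1-(1-\zeta)^2\}$. For the PH model it is $-(1-\zeta)\log S$, where $S$ is positive stable with Laplace transform $\exp(-t^{1-\zeta})$. For the PO model it is the difference of two independent copies of the latter.

If $H_0(t)=k\log t$ and $X^\ast$ is bounded, (C8) holds for all $k>0$ in the probit model and for $k>1$ in the PH and PO models. The exponential model (PH with $k=1$) satisfies only (C8$'$). There, part (5) gives the rate $n^{-1/2+\gamma}$, and Proposition~\ref{nec} excludes regular $\sqrt n$ estimation of $H$.

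\section{Discussion}\label{disc}

For self-decomposable errors, the transformation model can be corrected with the same information about the measurement error as the linear model, namely its covariance. Theorem~\ref{thm} thereby replaces the assumption of a correct extrapolant by conditions that can be verified for the usual survival models.

Our hypotheses and those of Chen (2018) are not nested. That paper does not restrict the law of $\epsilon$ to a class, and it has no counterpart of (C6)--(C8). We also take $C$ bounded and independent of the covariates, which justifies the marginal Kaplan--Meier weights. We do not know whether self-decomposability can be dropped, or whether (C8) is needed for part (3). We make no claim of efficiency. The theory concerns the exact fixed point in Stage~2, and finite-sample performance has not been studied here.

\appendix

\section{Regularity Conditions}\label{cond}

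\begin{itemize}
\item[(C1)] The sample is drawn as in Section~\ref{intro}, with $\mu<\infty$. The function $H_0$ is a continuous increasing bijection from an open subinterval of $(0,\infty)$ onto $\R$.
\item[(C2)] $\epsilon$ is independent of $X^\ast$. Its law is self-decomposable, with finite variance and a density that is positive on $\R$.
\item[(C3)] Model \eqref{me} holds, and $\Gamma=\operatorname{var}(X^\ast)$ is finite and positive definite.
\item[(C4)] $C$ is independent of $(A,T,W)$. Its law has a finite upper endpoint $\tau>0$ and no atom in $[0,\tau)$, and $P(T-A>\tau)>0$.
\item[(C5)] $X^\ast$ is bounded, and $\epsilon$ and $\eta$ have finite moments of all orders.
\item[(C6)] $\limsup_{s\to\infty}\frac d{ds}\log|\phi(s)|<0$.
\item[(C7)] $m(v)=E\{X^\ast\mid H_0(T^\ast)=v\}$ has bounded derivatives of every order.
\item[(C8)] $E\{(T^\ast)^{-1-d}\}<\infty$ for some $d>0$.
\item[(C8$'$)] $E\{(T^\ast)^{-r}\}<\infty$ for every $r\in(0,1)$.
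\end{itemize}
The higher moments in (C5) must exist but need not be known. Condition (C6) involves only the known law of $\epsilon$. Neither a density for $X^\ast$ nor a derivative of $H_0$ is assumed, and $\beta$ is not confined to a compact set.

\section{Proof of Theorem \ref{thm}}\label{proof}

We begin with a normalization. Taking means in \eqref{map} gives $\int(Q_\beta+\beta^\top W_n)=E\epsilon$. Let $x_0=EX^\ast$. Replacing $W$ by $W-x_0$ and $\epsilon$ by $\epsilon-E\epsilon$ adds $\beta^\top x_0-E\epsilon$ to $Q_\beta$, leaves $\mathcal U_n$ unchanged, and adds $\widehat\beta^\top x_0-E\epsilon$ to $\widehat H$. We may therefore assume $EX^\ast=0$ and $E\epsilon=0$. To return to the original variables, subtract $x_0^\top\mathcal B_i$ from the $\mathcal H_i(t)$ found below.

Population expectations and probabilities are written $\Es$ and $P^\ast$, with the stars on the variables dropped. Let $G$, $f_V$ and $Q_0$ be the distribution, density and quantile functions of $V$, and let $m_0=m\circ Q_0$. By \eqref{me}, $\Es(W\mid V)=m(V)$.

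For uncensored $i$ put $V_i=H_0(Y_i)$, and let $V_n(u)=V_i$ on the interval of subject $i$. Integrals of functions of $u$ are over $(0,1)$, and $\|\cdot\|$ is the norm of $L^2(0,1)$. Define
\[
\Ph k=\sum_i\widehat p_ik(V_i,W_i)=\int k(V_n,W_n),\qquad G_n(v)=\Ph I(V\le v).
\]
Then $V_n$ is the quantile function of $G_n$, and $\widehat F=G_n\circ H_0$. Put $\omega_i=\mu\delta_i/w(Y_i)$, so that $E(\omega k)=\Es k$ by \eqref{ipw}. In inequalities, $c$ and $K$ are positive constants that may change from line to line.

\medskip\noindent\underline{The estimated weights}:\\
Let $\pi(s)=P(Y-A\ge s)$, let $\Lambda_C$ be the cumulative hazard of $C$, and set
\begin{align*}
M_{C,i}(s)&=I(Y_i-A_i\le s,\delta_i=0)-\int_0^sI(Y_i-A_i\ge y)\,d\Lambda_C(y),\\
a_i(t)&=-\frac1{w(t)}\int_0^{t\wedge\tau}S_C(s)\int_0^s\frac{dM_{C,i}(y)}{\pi(y)}\,ds .
\end{align*}
We use two standard facts. First, uniformly on compact subsets of $[0,\tau)$,
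\[
\widehat S_C(s)-S_C(s)=-\frac1n\sum_iS_C(s)\int_0^s\frac{dM_{C,i}}\pi+o_p(n^{-1/2})
\]
(Breslow and Crowley 1974; Gill 1983). Second, $\sup_{s<\tau}|\widehat S_C-S_C|=O_p(n^{-1/2})$. If $C$ has an atom at $\tau$, this is the classical case in which $\pi$ is bounded below. Otherwise, Theorem~2.1 of Gill (1983) gives it up to the largest residual time, provided $\int|dS_C(s)|/P(T-A\ge s)<\infty$, which (C4) ensures. Beyond that time $S_C=O_p(1/n)$.

Each summand in the last display has variance at most $1/P(T-A>\tau)$. Hence the interval $[\tau-e,\tau)$ contributes at most $e\,O_p(n^{-1/2})$ to the integral of $\widehat S_C-S_C$ and to that of its linear approximation. Also $w(t)\ge c(t\wedge\tau)$. Letting $e\downarrow0$, we find that $\alpha_n=\sqrt n(\widehat w/w-1)$ satisfies
\begin{equation}\label{km}
\sup_t|\alpha_n(t)|=O_p(1),\qquad
\sup_t\Big|\alpha_n(t)-n^{-1/2}\sum_ia_i(t)\Big|=o_p(1),\qquad
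\sup_tEa_i(t)^2<\infty .
\end{equation}
In particular $\widehat p_i=n^{-1}\omega_i\{1+o_p(1)\}$ uniformly in $i$. So for integrable $k$, the Glivenko--Cantelli theorem gives $\Ph\{kI(V\le v)\}\to\Es\{kI(V\le v)\}$ in probability, uniformly in $v$.

\medskip\noindent\underline{Proof of Theorem \ref{thm} (1)}:\\
As $\epsilon$ has a positive density, the law of $(X,V)$ is equivalent to the product of its marginals. No nonconstant $b^\top X$ is therefore a function of $V$, and $\Es\operatorname{var}(X\mid V)$ is positive definite. Hence there is $\varrho<1$ with
\begin{equation}\label{rho}
\|b^\top m_0\|\le\varrho|b|_\Gamma\quad\text{for all }b,\qquad |b|_\Gamma^2=b^\top\Gamma b .
\end{equation}

Fix the data. Draw $(X,V)$ independently from the population, and take $U=G(V)$ in \eqref{map}. Comparing \eqref{map} with \eqref{popfix} by means of \eqref{coupling} gives
\begin{equation}\label{compare}
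\|\mathcal S_\beta Q-Q_0\|_{L^q}\le\big\|(1-\zeta)(Q-Q_0)(U)+\zeta\{\beta_0^\top X-\beta^\top W_n(U)\}\big\|_{L^q}.
\end{equation}
Put $D_\beta=Q_\beta-Q_0$ and $b=\beta-\beta_0$. Take $q=2$ and $Q=Q_\beta$, expand the square, and use $\Es(X\mid U)=m_0(U)$. This gives
\[
(2-\zeta)\|D_\beta\|^2\le2(1-\zeta)\int D_\beta(\beta_0^\top m_0-\beta^\top W_n)+\zeta\,\Es\{\beta_0^\top X-\beta^\top W_n(U)\}^2 .
\]
Dividing by $2(1-\zeta)$, we obtain, uniformly in $\beta\in\R^p$,
\begin{equation}\label{basic}
\|D_\beta\|^2\le\varrho|b|_\Gamma\|D_\beta\|+|\beta|\,\Big|\int(W_n-m_0)D_\beta\Big|+O_p(\zeta)(1+|b|)^2 .
\end{equation}

Let $\Delta_n$ be the supremum of $|\int(W_n-m_0)Q|$ over nondecreasing $Q$ with $\|Q\|\le1$. We claim that $\Delta_n=o_p(1)$. We have
\[
\int_0^{G_n(v)}W_n=\Ph\{WI(V\le v)\},\qquad\int_0^{G(v)}m_0=\Es\{WI(V\le v)\}.
\]
Since $\sup|G_n-G|=o_p(1)$ and $\|W_n\|=O_p(1)$, it follows that $\sup_u|\int_0^u(W_n-m_0)|=o_p(1)$. Each admissible $Q$ is monotone and bounded by $a^{-1/2}$ on $[a,1-a]$. Integration by parts shows that this interval contributes $o_p(1)$. The complement contributes at most the $L^2$ norm of $W_n-m_0$ over it. That norm is small in probability for small $a$ and large $n$, because $\Ph\{|W|^2I(|W|>x)\}\to\Es\{|W|^2I(|W|>x)\}$ for every $x$. This proves the claim.

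Thus $|\int(W_n-m_0)D_\beta|\le\Delta_n(\|D_\beta\|+2\|Q_0\|)$, and \eqref{basic} yields
\[
\|D_\beta\|\le\varrho|b|_\Gamma+o_p(1)(1+|b|).
\]
Since $\int m_0Q_0=-\Gamma\beta_0$ and $\Ph WW^\top-\Sigma_\eta\to\Gamma$, we have $\mathcal U_n(\beta)=\Gamma b+\int m_0D_\beta+o_p(1)(1+|b|)$. By \eqref{rho}, uniformly in $\beta$,
\[
b^\top\mathcal U_n(\beta)\ge(1-\varrho^2)|b|_\Gamma^2-o_p(1)|b|(1+|b|).
\]
For each $r>0$, with probability tending to one the right side is positive for all $|b|\ge r$. On that event Brouwer's theorem gives a root, and every root has $|b|<r$. This proves (1), and also $\|\Qh-Q_0\|=o_p(1)$.

\medskip\noindent\underline{Proof of Theorem \ref{thm} (2)}:\\
Since $\|\Qh-Q_0\|=o_p(1)$, the distribution function of $\Qh(U)$ converges uniformly to $G$ in probability. So does $\widehat G$, because $J'$ is integrable and $G$ is uniformly continuous. The function $\widehat G$ is continuous with limits $0$ and $1$, so $\widehat G\{\widehat H(t)\}=\widehat F(t)$ whenever $0<\widehat F(t)<1$. With probability tending to one, therefore,
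\begin{equation}\label{invert}
G\{\widehat H(t)\}-G\{H_0(t)\}=(G_n-G)\{H_0(t)\}-(\widehat G-G)\{\widehat H(t)\},\qquad t\in\mathcal I .
\end{equation}
Part (2) follows because $G$ is continuous and strictly increasing.

\medskip\noindent\underline{Lemmas for parts (3)--(5)}:\\
From now on assume (C1)--(C7) and (C8$'$). Put $\jp v=(1+v^2)^{1/2}$. By (C6), $|\phi(s)|\le Ke^{-c|s|}$. Self-decomposable laws are unimodal (Yamazato 1978). As $X$ is bounded, $f_V$ is continuous, positive, and monotone on each side outside a compact set. Since $V$ has all moments, $f_V(v)=O(\jp v^{-j})$ for every $j$. Define
\[
\Phi(v)=\Es(\epsilon\mid V=v)=v+\beta_0^\top m(v).
\]
The function $\Phi(v)-v$ and all its derivatives are bounded.

By Corollary~15.11 of Sato (1999),
\[
\log\phi(s)=-\tfrac12\sigma^2s^2+\int(e^{isx}-1-isx)\frac{\ell(x)}{|x|}\,dx,
\]
where $\ell\ge0$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. Let $\rho$ be the measure on $\R\setminus\{0\}$ whose left and right tail functions are $\ell$. Differentiation and Fubini's theorem give
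\[
\psi(s):=\frac{s\phi'(s)}{\phi(s)}=-\sigma^2s^2+\int(e^{isx}-1-isx)\,\rho(dx).
\]
By (C5), $\int|x|^j\rho(dx)<\infty$ for $j\ge2$. So $\psi$ is the exponent of a centred L\'evy process $(L_t)$ with generator
\[
\cL g(v)=\sigma^2g''(v)+\int\{g(v+x)-g(v)-xg'(v)\}\,\rho(dx)=\int g''(v+y)\,\kappa(dy).
\]
The second form follows from Taylor's formula, and $\kappa$ is a finite positive measure with all moments. Its Fourier transform $\check\kappa(s)=\int e^{isy}\kappa(dy)$ satisfies $\phi'=-s\check\kappa\phi$. Put
\[
\cK g(v)=\int g'(v+y)\,\kappa(dy),\qquad\cA g=g+\Phi g'-\cL g,\qquad
N(g)=\max_{0\le j\le3}\sup_v\frac{|g^{(j)}(v)|}{\jp v}.
\]
Note that $(\cK g)'=\cK g'=\cL g$.

\begin{lemma}\label{stein}
(a) If $g\in C^1$ and $g,g'$ grow at most polynomially, then
\[
\Es\{\Phi(V)g(V)\}=\Es\{\epsilon g(V)\}=\Es\cK g(V).
\]
(b) If $g\in C^3$ has primitive $\bar g$, then
\[
|E\bar g(y+\epsilon_\zeta)-\bar g(y)-\zeta\cK g(y)|\le K\zeta^2N(g)\jp y .
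\]
\end{lemma}

\begin{proof}
Consider the identities $E\{\epsilon g(y+\epsilon)\}=E\cK g(y+\epsilon)$ and
\[
E\bar g(y+\epsilon_\zeta)-\bar g(y)=\int_0^\zeta(1-t)\int Eg'\{y+(1-t)x+\epsilon_t\}\,\kappa(dx)\,dt .
\]
For complex exponentials, the first is the relation $\phi'=-s\check\kappa\phi$, and the second follows from it by differentiating $\phi(s)/\phi\{(1-t)s\}$ in $t$. They extend to $C_c^\infty$ by Fourier inversion, and then to the stated functions by mollification and truncation. The first identity gives (a).

The variable $\epsilon_t$ is centred, and its $j$th cumulant is $1-(1-t)^j$ times that of $\epsilon$. Hence $E(\epsilon_t^2+\epsilon_t^4)\le Kt$. By Taylor's formula, the inner expectation in the second identity differs from $g'(y+x)$ by at most $KtN(g)\jp y\jp x^2$. This gives (b).
\end{proof}

Let $\HH^j$ be the Hilbert space with norm $\nm gj^2=\sum_{i\le j}\int_\R\{g^{(i)}(v)\}^2\jp v^{-2}dv$, and let $\HH^\infty=\bigcap_j\HH^j$. This norm is equivalent to the usual Sobolev norm of $g/\jp v$. Consequently $C_c^\infty$ is dense in $\HH^j$, and
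\begin{equation}\label{sobolev}
|g(v)|\le K\jp v\,\nm g0^{1/2}\nm g1^{1/2},\qquad N(g)\le K\nm g4 .
\end{equation}
Translation by $y$ has norm at most $K\jp y$ on $\HH^j$. So $\cK:\HH^{j+1}\to\HH^j$ and $\cL:\HH^{j+2}\to\HH^j$ are bounded. The components of $m$ belong to $\HH^\infty$.

\begin{lemma}\label{resolvent}
For each $k\in\HH^\infty$ there is a unique $g=\cR k\in\HH^\infty$ with $\cA g=k$. Moreover, $\Es g(V)^2\le\Es k(V)^2$ and $\nm g{j+1}\le K_j\nm kj$ for all $j\ge0$.
\end{lemma}

\begin{proof}
For $\lambda\ge1$ put $\cA_\lambda=\cA+\lambda-1$, and let $\mathcal C_j=\{g\in\HH^{j+2}:\Phi g'\in\HH^j\}$. Integrals in this proof are over $\R$ unless shown otherwise.

\emph{Step 1: a bound in $L^2(G)$.} Let $g\in\HH^3$. Since
\[
\cL(g^2)-2g\cL g=2\sigma^2(g')^2+\int\{g(\cdot+x)-g\}^2\rho(dx)\ge0,
\]
we have
\begin{equation}\label{pointwise}
2g\cA_\lambda g\ge2g^2+\Phi(g^2)'-\cL(g^2).
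\end{equation}
By Lemma~\ref{stein}(a) applied to $(g^2)'$, the last two terms cancel under $\Es$. Hence
\begin{equation}\label{l2g}
\Es g(V)^2\le\Es\{\cA_\lambda g(V)\}^2 .
\end{equation}
In particular, solutions in $\HH^3$ are unique.

\emph{Step 2: a bound in $\HH^0$.} Let $g\in\mathcal C_1$. Choose a smooth positive function $a$ equal to $1/\{v\Phi(v)\}$ for large $|v|$. Then $a\asymp\jp v^{-2}$, $|a'|+|a''|\le K\jp v^{-3}$, and $(a\Phi)'=-v^{-2}$ for large $|v|$. Multiply \eqref{pointwise} by $a$ and integrate by parts. The boundary terms vanish along suitable sequences, because $g^2\jp v^{-2}$ and $(g^2)'\jp v^{-2}$ are integrable. For some $r$ we get
\[
2\int ag\,\cA_\lambda g\ge\int g^2\Big\{2a-(a\Phi)'-\int a''(\cdot-y)\,\kappa(dy)\Big\}\ge\int ag^2-K\int_{-r}^rg^2 ,
\]
since the innermost integral is $O(\jp v^{-3})$. By \eqref{l2g} and the properties of $f_V$, we have $\int_{-r}^rg^2\le K\nm{\cA_\lambda g}0^2$. Therefore $\nm g0\le K\nm{\cA_\lambda g}0$.

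\emph{Step 3: gain of one derivative.} Let $g\in\mathcal C_0$ and $f=g/\jp v$. Then $f,f',f''$ and $vf'$ lie in $L^2(\R)$, whose norm we write $|\cdot|_2$. Put $\Phi_1=\Phi-2\sigma^2v/\jp v^2$. The product rule for $\cL$ gives
\[
\Phi_1f'-\cL f=\frac{\cA g}{\jp v}+\Big\{\frac{\cL\jp\cdot}{\jp v}-1-\frac{v\Phi}{\jp v^2}\Big\}f
+\int\frac{\jp{v+x}-\jp v}{\jp v}\{f(v+x)-f(v)\}\,\rho(dx).
\]
The coefficient of $f$ is bounded. For any $e>0$, the last term has norm at most
\[
\int|x|\min(|x|\,|f'|_2,2|f|_2)\,\rho(dx)\le e|f'|_2+K_e|f|_2 .
\]

Let $\mathsf H$ be the Hilbert transform, an antisymmetric isometry of $L^2(\R)$ for which $f\mapsto\mathsf Hf'$ has Fourier multiplier $|s|$. We have $-\operatorname{Re}\psi\ge0$, and (C6) gives $-\operatorname{Re}\psi(s)\ge c|s|$ for large $|s|$. By Plancherel's theorem,
\[
-\int(\cL f)\,\mathsf Hf'\ge c|f'|_2^2-K|f|_2^2 .
\]
Write $\Phi_1=v+z$, with $z$ bounded and Lipschitz. Since $f'$ is integrable with integral zero, $v\mathsf Hf'=\mathsf H(vf')$. Antisymmetry then gives $\int vf'\,\mathsf Hf'=0$. The commutator theorem of Calder\'on (1965) states that $|z\mathsf Hf'-\mathsf H(zf')|_2\le K\sup|z'|\,|f|_2$. Hence
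\[
2\Big|\int zf'\,\mathsf Hf'\Big|=\Big|\int f'\{z\mathsf Hf'-\mathsf H(zf')\}\Big|\le K|f|_2|f'|_2 .
\]
Now integrate the formula for $\Phi_1f'-\cL f$ against $\mathsf Hf'$ and take $e=c/2$. The result is
\[
\nm g1\le K(\nm{\cA g}0+\nm g0).
\]

\emph{Step 4: higher derivatives.} If $g\in\mathcal C_j$ and $i\le j$, then $g^{(i)}\in\mathcal C_0$ and
\[
\cA g^{(i)}=(\cA g)^{(i)}-\sum_{l=1}^i\binom il\Phi^{(l)}g^{(i+1-l)} .
\]
Steps 2 and 3 and induction give
\begin{equation}\label{apriori}
\nm g{j+1}\le K_j\nm{\cA_\lambda g}j,\qquad g\in\mathcal C_{\max(j,1)},
\end{equation}
uniformly for $\lambda$ in bounded subsets of $[1,\infty)$.

\emph{Step 5: existence.} Fix $j\ge2$. The equation $Z_t^v=v-\int_0^t\Phi(Z_s^v)\,ds+L_t$ can be solved path by path and defines a Markov process. By Gronwall's inequality, the derivatives of $Z_t^v$ in $v$ of orders $1,\dots,j+2$ are bounded by $Ke^{Kt}$, with $K$ deterministic. So there is $\lambda_0$ such that, for every $k\in C_c^\infty$,
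\[
g(v)=\int_0^\infty e^{-\lambda_0t}Ek(Z_t^v)\,dt
\]
is bounded and has $j+2$ bounded continuous derivatives. The Markov property and It\^o's formula give $\cA_{\lambda_0}g=k$. Then $\Phi g'=k-\lambda_0g+\cL g\in\HH^j$, so $g\in\mathcal C_j$. Thus $\cA_{\lambda_0}\mathcal C_j$ is dense in $\HH^j$.

Let $\lambda,\lambda'\in[1,\lambda_0]$ with $K_j|\lambda-\lambda'|<1$, and suppose $\cA_\lambda\mathcal C_j$ is dense. If $y$ is orthogonal to $\cA_{\lambda'}\mathcal C_j$ in $\HH^j$, choose $g_l\in\mathcal C_j$ with $\cA_\lambda g_l\to y$. By \eqref{apriori},
\[
\nm yj^2=\lim_l(\lambda-\lambda')(g_l,y)_{\HH^j}\le K_j|\lambda-\lambda'|\,\nm yj^2 ,
\]
so $y=0$. After finitely many such steps we find that $\cA\mathcal C_j$ is dense in $\HH^j$.

Given $k\in\HH^\infty$, take $g_l\in\mathcal C_j$ with $\cA g_l\to k$. By \eqref{apriori}, $g_l$ converges in $\HH^{j+1}$, and by \eqref{sobolev} its limit solves $\cA g=k$. By uniqueness, the limit does not depend on $j$. It therefore lies in $\HH^\infty$ and, by the equation, in every $\mathcal C_j$. The stated bounds are \eqref{l2g} and \eqref{apriori}.
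\end{proof}

We write $\Ot(x_n)$ for a quantity that is $O_p(n^\gamma x_n)$ for every $\gamma>0$. Bounds involving an interval or a test function are uniform in that interval or function. Choose $B_n\to\infty$ with $B_n=n^{o(1)}$ and $P^\ast(|V|+|W|>B_n)\le n^{-10}$. Since $w\le\tau$, we have $P(\delta=1,\,\cdot\,)\le(\tau/\mu)P^\ast(\cdot)$. We may thus work on the event that $|V_n|+|W_n|\le B_n$ everywhere, whose probability tends to one.

Under (C8), set $q=2+d/2$ and $r_n=n^{-1/2-(1-2/q)/18}$. If only (C8$'$) holds, set $r_n=n^{-1/2}$. In both cases $n^{-5/9}\le r_n\le n^{-1/2}$.

\begin{lemma}\label{emp}
Let $\xi=\xi(V,W)$ have all moments under $P^\ast$, and put $e_n=W_n-m(V_n)$.
\begin{itemize}
\item[(a)] Over intervals $S\subset\R$, $(\Ph-\Es)\{\xi I(V\in S)\}=\Ot(n^{-1/2})$. Over those with $P^\ast(V\in S)\le n^{-1/9}$, it is $\Ot(r_n)$.
\item[(b)] If $|k|+|k'|\le N\jp v^2$, then $(\Ph-\Es)\{\xi k(V)\}=N\,\Ot(n^{-1/2})$.
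\item[(c)] For $\vartheta$ on $(0,1)$ with total variation $\operatorname{TV}(\vartheta)$,
\[
\Big|\int\vartheta e_n\Big|\le\Ot(r_n)\{n^{1/4}\|\vartheta\|+\operatorname{TV}(\vartheta)\}.
\]
\item[(d)] $\|V_n-Q_0\|^2=\Ot(r_n)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume $\xi\ge0$. By H\"older's inequality, $E(\omega\xi)^s=\Es[\{\mu/w(T)\}^{s-1}\xi^s]$ is finite for $1<s<2$, and also for $s=q$ under (C8). Truncate $\omega_i\xi_i$ at $n^{1/s}$. With probability tending to one no observation changes, and expectations change by $O(n^{1/s-1})$.

Apply Bernstein's inequality to the $O(n^2)$ intervals with endpoints $Q_0(j/n)$, $0\le j\le n$. Any other interval is bracketed by two of these, and a grid cell contributes $O(n^{-3/4})$ to $\Es\xi$. We obtain
\[
\frac1n\sum_i\omega_i\xi_iI(V_i\in S)-\Es\{\xi I(V\in S)\}=\Ot(n^{-1/2}\sigma_n+n^{1/s-1}+n^{-3/4}),
\]
where $\sigma_n^2$ bounds the truncated second moments. For $s<2$ we have $\sigma_n^2\le Kn^{2/s-1}$, and taking $s$ near $2$ gives $\Ot(n^{-1/2})$. For $s=q$ and the small intervals, H\"older's inequality gives $\sigma_n^2\le Kn^{-(1-2/q)/9}$, hence $\Ot(r_n)$.

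The case $\xi=1$, $S=\R$ and \eqref{km} show that $\widehat p_i=n^{-1}\omega_i\{1+\Ot(n^{-1/2})\}$ uniformly in $i$. Passing to $\Ph$ thus costs $\Ot(n^{-1/2})$ in general. For the small intervals it costs $\Ot(n^{-5/9})$, because there $\Es\{\xi I(V\in S)\}\le Kn^{-1/18}$.

(b) Integrate by parts on $[-B_n,B_n]$ and use (a). The complement has no $\Ph$-mass and contributes $O(Nn^{-5})$ to $\Es$.

(c) A subinterval of $(0,1)$ of length at most $n^{-1/4}$ consists of whole subject intervals and at most two partial ones. The whole ones correspond to $V\in S$ for an interval $S$ with $P^\ast(V\in S)\le n^{-1/4}+\Ot(n^{-1/2})$. A partial one contributes no more than the whole, which corresponds to a one-point $S$. Since $\Es\{W-m(V)\mid V\}=0$, (a) shows that the integral of $e_n$ over any such subinterval is $\Ot(r_n)$.

Divide $(0,1)$ into $\lceil n^{1/4}\rceil$ equal bins. In the $l$th bin choose $u_l$ at which $|\vartheta|$ is at most its average over the bin. Integration by parts bounds the contribution of the bin by $\Ot(r_n)$ times the sum of $|\vartheta(u_l)|$ and the variation of $\vartheta$ on the bin. Finally, $\sum_l|\vartheta(u_l)|\le\lceil n^{1/4}\rceil\|\vartheta\|$.

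(d) Let $a=n^{-1/8}$ and $d_n=\sup|G_n-G|=\Ot(n^{-1/2})$. If $v<0$ lies in the monotone left tail of $f_V$ and $G(v)\ge a$, then $a/2\le G(v)-G(-B_n)\le B_nf_V(v)$. The right tail is similar, so $f_V\ge a/(2B_n)$ on $Q_0([a,1-a])$ for large $n$. As $Q_0(u-2d_n)\le V_n(u)\le Q_0(u+2d_n)$, we get $|V_n-Q_0|=\Ot(n^{-3/8})$ on $[2a,1-2a]$.

Let $Q_0^\circ$ be $Q_0$ clipped at $\pm B_n$, so that $\|Q_0-Q_0^\circ\|=O(n^{-2})$. When $d_n\le a$,
\[
\int_0^{2a}(V_n-Q_0^\circ)^2\le2B_n\int_{-B_n}^{B_n}|G_n\wedge2a-G\wedge2a|\,dv\le4B_n^2\sup_{v:\,G(v)\le3a}|G_n(v)-G(v)|.
\]
This is $\Ot(r_n)$ by (a). The interval $(1-2a,1)$ is treated in the same way.
\end{proof}

From here on, $b=\widehat\beta-\beta_0$ and $D=\Qh-V_n$.

\begin{lemma}\label{rate}
We have $\sup|\Qh-Q_0|=\Ot(1)$ and $|b|+\|D\|=\Ot(r_n^{1/2})$. If $|k|+|k'|\le N\jp v$, then $\int Dk(V_n)e_n=N\,\Ot(r_n)$.
\end{lemma}

\begin{proof}
Use \eqref{compare} with the $L^\infty$ norm. By induction, all iterates of $\mathcal S_{\widehat\beta}$ started at $Q_0$ stay within uniform distance $K+|\widehat\beta|B_n$ of $Q_0$. So does their limit $\Qh$, which proves the first claim.

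Let $\Qh^\circ$ be $\Qh$ clipped at $\pm(B_n+\sup|\Qh-Q_0|)$. Then $|\Qh-\Qh^\circ|\le|Q_0-Q_0^\circ|$. The functions $\Qh^\circ$, $Q_0^\circ$ and $V_n$ are monotone and uniformly $\Ot(1)$, so their variations are $\Ot(1)$.

Write $D_0=\Qh-Q_0$ and $W_n-m_0=e_n+\{m(V_n)-m(Q_0)\}$. Apply Lemma~\ref{emp}(c) with $\vartheta=\Qh^\circ-Q_0^\circ$ to the first part. Apply Lemma~\ref{emp}(d) and the Lipschitz property of $m$ to the second. Since $n^{1/4}r_n\le r_n^{1/2}$,
\[
\Big|\int(W_n-m_0)D_0\Big|\le\Ot(r_n^{1/2})\|D_0\|+\Ot(r_n).
\]
As $\zeta\le r_n$, inequality \eqref{basic} gives $\|D_0\|\le\varrho|b|_\Gamma+\Ot(r_n^{1/2})$.

By Lemma~\ref{emp}(a) and (d), $\int W_nQ_0=-\Gamma\beta_0+\Ot(r_n^{1/2})$ and $\Ph WW^\top-\Sigma_\eta=\Gamma+\Ot(n^{-1/2})$. Thus \eqref{ee} reads $\Gamma b+\int m_0D_0=\Ot(r_n^{1/2})$, and \eqref{rho} gives $|b|_\Gamma\le\varrho\|D_0\|+\Ot(r_n^{1/2})$. Since $\varrho<1$, both $|b|$ and $\|D_0\|$ are $\Ot(r_n^{1/2})$. By Lemma~\ref{emp}(d), so is $\|D\|$.

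For the last claim, apply Lemma~\ref{emp}(c) to $\vartheta=(\Qh^\circ-V_n)k(V_n)$. Its norm is $N\Ot(n^{-1/4})$ and its variation is $N\Ot(1)$. Replacing $\Qh$ by $\Qh^\circ$ costs $N\Ot(n^{-2})$.
\end{proof}

Define
\[
M_0=W(V+\beta_0^\top W)-\Sigma_\eta\beta_0,\qquad M_g=(V+\beta_0^\top W)g(V)-\cK g(V).
\]
Since $V+\beta_0^\top W=\epsilon+\beta_0^\top\eta$, model \eqref{me} and Lemma~\ref{stein}(a) give $\Es M_0=0$ and $\Es M_g=0$.

\begin{lemma}\label{linear}
For $k\in\HH^\infty$,
\[
\int Dk(V_n)=-\Ph M_{\cR k}-b^\top\Es\{m(V)\,\cR k(V)\}+\nm k3\,\Ot(r_n).
\]
\end{lemma}

\begin{proof}
Put $g=\cR k$ and $N=N(g)$. By \eqref{sobolev} and Lemma~\ref{resolvent}, $N\le K\nm k3$. Let $\widehat e=\Qh+\widehat\beta^\top W_n$. By Lemma~\ref{rate}, every moment of $\Qh$ and of $\widehat e$ is $\Ot(1)$. The fixed-point property says that
\[
\int\bar g(\Qh)=\int E\bar g(\Qh-\zeta\widehat e+\epsilon_\zeta),
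\]
the expectation being over $\epsilon_\zeta$. Apply Lemma~\ref{stein}(b) at $y=\Qh-\zeta\widehat e$, expand $\bar g(y)$ and $\cK g(y)$ about $\Qh$, and divide by $\zeta$. This yields
\[
\int\{(\Qh+\widehat\beta^\top W_n)g(\Qh)-\cK g(\Qh)\}=N\,\Ot(\zeta).
\]

Expand the integrand in $(\Qh,\widehat\beta)$ about $(V_n,\beta_0)$. The remainder is at most
\[
O_p(1)\,N(D^2+|b||D|)(1+|\Qh|+|V_n|+|W_n|)^2 .
\]
By Lemma~\ref{rate}, its integral is $N\Ot(r_n)$ over $\{|Q_0|\le B_n\}$ and $N\Ot(n^{-5})$ over the complement. Since $V_n+\beta_0^\top W_n=\Phi(V_n)+\beta_0^\top e_n$, we obtain
\[
\Ph M_g+\int D\,(\cA g)(V_n)+\beta_0^\top\!\int Dg'(V_n)e_n+b^\top\Ph\{Wg(V)\}=N\,\Ot(r_n).
\]
The third term is $N\Ot(r_n)$ by Lemma~\ref{rate}. By Lemma~\ref{emp}(b), the fourth is $b^\top\Es\{m(V)g(V)\}+N\Ot(n^{-3/4})$. As $\cA g=k$, the lemma follows.
\end{proof}

\noindent\underline{Proof of Theorem \ref{thm} (3)}:\\
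Equation \eqref{ee} can be written $\Ph M_0+\int DW_n+(\Ph WW^\top-\Sigma_\eta)b=0$. By Lemmas~\ref{emp} and~\ref{rate},
\[
\Ph M_0+\int Dm(V_n)+\Gamma b=\Ot(r_n).
\]
Let $\cR m$ and $M_{\cR m}$ be defined componentwise, and put $\mathcal D=\Gamma-\Es\{\cR m(V)\,m(V)^\top\}$. By Lemma~\ref{resolvent} and \eqref{rho}, $x^\top\mathcal Dx\ge(1-\varrho^2)|x|_\Gamma^2$ for all $x$, so $\mathcal D$ is invertible. Lemma~\ref{linear} applied to the components of $m$ gives
\begin{equation}\label{bexp}
b=\Ph\chi+\Ot(r_n),\qquad\chi=\mathcal D^{-1}(M_{\cR m}-M_0).
\end{equation}

Now assume (C8), so that $\Ot(r_n)=o_p(n^{-1/2})$. Put $\|\xi\|_\omega^2=E(\omega^2\xi^2)=\mu\Es\{\xi^2/w(T)\}$. For a fixed $\xi$ with $\Es\xi=0$ and $\|\xi\|_\omega<\infty$, \eqref{km} gives
\[
\sqrt n\,\Ph\xi=n^{-1/2}\sum_i\omega_i\xi_i-\frac1n\sum_i\omega_i\xi_i\alpha_n(Y_i)+o_p(1).
\]
The function $\alpha_n$ is uniformly $O_p(1)$ and is constant on $[\tau,\infty)$. For each $t_0>0$, its Lipschitz constant on $[t_0,\tau]$ is $O_p(1)$. Apply the uniform law of large numbers for bounded Lipschitz functions on $[t_0,\tau]$, and then let $t_0\downarrow0$. This shows that the second average equals $\Es\{\xi\alpha_n(T)\}+o_p(1)$, with $\alpha_n$ held fixed in the expectation. By \eqref{km} again,
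\begin{equation}\label{iid}
\sqrt n\,\Ph\xi=n^{-1/2}\sum_i\mathcal J_i(\xi)+o_p(1),\qquad
\mathcal J_i(\xi)=\omega_i\xi(V_i,W_i)-\Es\{\xi(V,W)a_i(T)\},
\end{equation}
with $a_i$ held fixed. The $\mathcal J_i(\xi)$ are i.i.d.\ and centred, with variance at most $K\|\xi\|_\omega^2$.

Put $\mathcal E=(1+|V|+|W|)^2$. Then $|\chi|\le K\mathcal E$ and $E(\omega\mathcal E)^q<\infty$. Part (3) follows from the central limit theorem, with $\mathcal B_i=\mathcal J_i(\chi)$.

\medskip\noindent\underline{Proof of Theorem \ref{thm} (4)}:\\
\emph{Step 1: expansion of $\widehat G$.} For $\Psi\in\HH^\infty$ let $g=\cR\Psi'$, and define the linear map
\[
\Xi(\Psi)=\Psi(V)-\Es\Psi(V)-M_g-\chi^\top\Es\{m(V)g(V)\}.
\]
Then $\Es\Xi(\Psi)=0$ and $|\Xi(\Psi)|\le K\nm\Psi4\,\mathcal E$. Put $\Psi_{v,h}(x)=J\{(v-x)/h\}$ and $\xi_{v,h}=\Xi(\Psi_{v,h})$. For $h=h_n$, Taylor's formula gives
\[
\widehat G(v)=\Ph\Psi_{v,h}(V)+\int D\Psi_{v,h}'(V_n)+O(h^{-2}\|D\|^2).
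\]
By Fourier inversion,
\[
|\Es\Psi_{v,h}(V)-G(v)|\le K\int_{|s|>1/h}\frac{|\phi(s)|}{|s|}\,ds\le Ke^{-c(\log n)^2}.
\]
Every power of $1/h_n$ is $n^{o(1)}$. So Lemmas~\ref{rate} and~\ref{linear} and \eqref{bexp} give
\begin{equation}\label{gexp}
\sup_v\big|\widehat G(v)-G(v)-\Ph\xi_{v,h_n}\big|=\Ot(r_n).
\end{equation}

\emph{Step 2: the limit as $h\downarrow0$.} Let $g_0=\cR\Psi$ and $g_1=\cR(\Phi'g_0')$. Differentiating $\cA g_0=\Psi$ gives $\cA g_0'+\Phi'g_0'=\Psi'$. Therefore
\[
g=g_0'+g_1,\qquad\cK g=\cL g_0+\cK g_1=g_0+\Phi g_0'-\Psi+\cK g_1 .
\]
By Lemma~\ref{resolvent}, each $k\in\{\Psi,g,g_0,g_0',\cK g_1\}$ satisfies $\nm kj\le K\nm\Psi j$ for $j=0,1$. By \eqref{sobolev} and the decay of $f_V$, for $s>2$,
\[
\Es|k(V)|^s\le K\Big(\sup_v\frac{|k(v)|}{\jp v}\Big)^{s-2}\nm k0^2\le K\nm\Psi0^{s/2+1}\nm\Psi1^{s/2-1}.
\]
Now $\Xi(\Psi)$ is a finite sum of products. In each, one factor is such a $k(V)$ or a constant bounded by $K\nm\Psi0$, and the other is a fixed variable with all moments. Take $s>2(1+d)/d$ and $\theta=1/s$. H\"older's inequality and (C8) give
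\[
\|\Xi(\Psi)\|_\omega\le K\nm\Psi0^{1/2+\theta}\nm\Psi1^{1/2-\theta}.
\]

For $h\le2$, both $\partial_v\Psi_{v,h}$ and $\partial_h\Psi_{v,h}$ have $\HH^0$ norm at most $Kh^{-1/2}$ and $\HH^1$ norm at most $Kh^{-3/2}$. Hence
\[
\|\partial_v\xi_{v,h}\|_\omega+\|\partial_h\xi_{v,h}\|_\omega\le Kh^{\theta-1}.
\]
Let $h,h'\le1$ and $r=|v-v'|+|h-h'|\le1$. Integrating along the path $(v,h)\to(v,h+r)\to(v',h+r)\to(v',h')$ gives
\begin{equation}\label{holder}
\|\xi_{v,h}-\xi_{v',h'}\|_\omega\le K(|v-v'|+|h-h'|)^\theta .
\end{equation}
Thus $\xi_v=\lim_{h\downarrow0}\xi_{v,h}$ exists in $\|\cdot\|_\omega$. By \eqref{km}, $\sqrt n\,\Ph\xi^{(n)}=O_p(\|\xi^{(n)}\|_\omega)$ for any nonrandom centred functions $\xi^{(n)}$. So \eqref{iid} gives, for each $v$,
\begin{equation}\label{fidi}
\mathbb X_n(v):=\sqrt n\,\Ph\xi_{v,h_n}=n^{-1/2}\sum_i\mathcal J_i(\xi_v)+o_p(1).
\end{equation}

\emph{Step 3: asymptotic equicontinuity.} Restrict $v$ to a compact interval and write $h=h_n$. By \eqref{km}, uniformly in $v$ and $v'$,
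\[
|\mathbb X_n(v)-\mathbb X_n(v')|\le O_p(1)\Big\{\Big|n^{-1/2}\sum_i\omega_i(\xi_{v,h}-\xi_{v',h})_i\Big|+\frac1n\sum_i\omega_i|\xi_{v,h}-\xi_{v',h}|_i\Big\},
\]
where the subscript $i$ denotes evaluation at $(V_i,W_i)$. We also have $|\xi_{v,h}|+|\partial_v\xi_{v,h}|\le Kh^{-5}\mathcal E$.

For the second term, take a grid of mesh $h^6$ and apply Chebyshev's inequality to its $O(h^{-12})$ pairs of points. Use the derivative bound between grid points. It follows that this term is uniformly within $o_p(1)$ of its mean, which is at most $K|v-v'|^\theta$ by \eqref{holder}.

For the first term, insert the indicator $I(\omega_i\mathcal E_i\le n^{1/q})$ and centre the summands. With probability tending to one all the indicators equal one, and centring changes the process by $O(h^{-5}n^{1/q-1/2})=o(1)$. An increment of the resulting process is a sum of independent centred terms, each bounded by $K|v-v'|$, with total variance at most $K|v-v'|^{2\theta}$. By Rosenthal's inequality, its $j$th absolute moment is at most $K_j|v-v'|^{j\theta}$ for every $j\ge2$. Kolmogorov's criterion with $j\theta>1$ gives tightness in the space of continuous functions. Hence $\mathbb X_n$ is asymptotically equicontinuous.

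Let $\iota_v=I(V\le v)-G(v)$ and $\mathbb Y_n(v)=\sqrt n\,\Ph\iota_v=\sqrt n(G_n-G)(v)$. The same decomposition shows that $\mathbb Y_n$ is asymptotically equicontinuous. Indeed, the functions $\omega I(V\le v)$ form a VC class with square-integrable envelope, so $\{\omega\iota_v\}$ is Donsker and $\{\omega|\iota_v-\iota_{v'}|\}$ is Glivenko--Cantelli (van der Vaart 1998, Chapter~19).

\emph{Step 4: inversion.} Combine \eqref{invert}, \eqref{gexp}, part (2) and Step~3. As $f_V$ is continuous and positive, uniformly in $t\in\mathcal I$,
\[
\sqrt n\{\widehat H(t)-H_0(t)\}=\frac{\mathbb Y_n(v)-\mathbb X_n(v)}{f_V(v)}+o_p(1),\qquad v=H_0(t).
\]
By \eqref{iid} and \eqref{fidi}, the finite-dimensional distributions converge, jointly with $\sqrt n\,b$. Together with Step~3, this proves (4) with
\[
\mathcal H_i(t)=\frac{\mathcal J_i(\iota_v-\xi_v)}{f_V(v)},\qquad v=H_0(t).
\]

\medskip\noindent\underline{Proof of Theorem \ref{thm} (5)}:\\
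Under (C8$'$) the lemmas hold with $r_n=n^{-1/2}$, and hence so do \eqref{bexp} and \eqref{gexp}. By Lemma~\ref{emp}(a) and (b), the quantities $\Ph\chi$, $\sup_v|\Ph\xi_{v,h_n}|$ and $\sup|G_n-G|$ are all $\Ot(n^{-1/2})$. The conclusion follows from \eqref{bexp}, \eqref{gexp} and \eqref{invert}. \hfill$\square$

\section{Proofs of the Propositions}\label{props}

\underline{Proof of Proposition \ref{nec}}:\\
The conditional cumulative hazard is $\Lambda_0(s)\exp(\beta_0^\top x)$, where $\Lambda_0=\exp(H_0)$. On $(0,t]$ the law of $T^\ast$ lies between two positive multiples of $d\Lambda_0$. So $\int_0^{t_2}s^{-1}d\Lambda_0(s)=\infty$ for every $t_2\in(0,t)$. For $0<t_1<t_2<t$, put
\[
R=\int_{t_1}^{t_2}s^{-1}d\Lambda_0(s),\qquad k(s)=\frac{I(t_1\le s\le t_2)}{Rs}.
\]

For small $|\theta|$, consider the submodel with coefficient $\beta_0$, baseline $d\Lambda_\theta=(1+\theta k)\,d\Lambda_0$, and covariate law reweighted by $\exp\{\theta\exp(\beta_0^\top x)\}$. Since $\int k\,d\Lambda_0=1$, the likelihood ratio of the length-biased pair $(T,X)$ is proportional to
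\[
\{1+\theta k(T)\}\exp\Big\{\theta e^{\beta_0^\top X}\int_T^\infty k\,d\Lambda_0\Big\}.
\]
This is a smooth submodel with bounded score, and $A$ carries no further information. Its Fisher information at $\theta=0$ is at most
\[
2Ek(T)^2+KP(T\le t_2)\le K(R^{-1}+t_2),
\]
which can be made arbitrarily small. On the other hand, $H_\theta(t)=\log\{\Lambda_0(t)+\theta\}$ has derivative $1/\Lambda_0(t)$ at $\theta=0$ for all $t_1,t_2$.

By the convolution theorem (van der Vaart 1998, Theorem~8.8), the limit law of a regular estimator has a normal convolution factor whose variance is the squared derivative divided by the information. No probability law has normal factors of arbitrarily large variance. \hfill$\square$

\medskip\noindent\underline{Proof of Proposition \ref{ex}}:\\
The densities are positive and have at least exponentially decreasing tails. The normal law clearly satisfies \eqref{sd} and (C6).

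By the product formula for the gamma function, $\log\gamma_a$ is distributed, up to a constant, as $-\sum_{j\ge0}(E_j-1)/(a+j)$, where the $E_j$ are independent standard exponentials. The exponential law is self-decomposable. This property is preserved by affine maps, independent sums and weak limits. So (C2) holds in (b) and (c). For $\log\gamma_a$,
\[
-\frac d{ds}\log|\phi(s)|=\sum_{j\ge0}\frac s{(a+j)^2+s^2}\longrightarrow\frac\pi2 ,
\]
which gives (C6) in both cases.

For (C7), let $f_\epsilon$ be the density of $\epsilon$. Write $m(v)=\Es\{X\ell_v(X)\}/\Es\ell_v(X)$, where $\ell_v(x)$ is $f_\epsilon(v+\beta_0^\top x)$ times any smooth positive function of $v$. By the quotient rule, it suffices to show that $\Es|\partial_v^j\ell_v(X)|\le K_j\Es\ell_v(X)$ for all $j$.

In (a) and (b), take $\ell_v(x)=f_\epsilon(v+\beta_0^\top x)/f_\epsilon(v)$. The derivatives of $\log f_\epsilon$ of order two and higher are bounded; in (b), $\log f_\epsilon(y)=ay-(a+b)\log(1+e^y)$ up to a constant. As $X$ is bounded, all $v$-derivatives of $\log\ell_v(X)$ are bounded, and the required inequality follows.

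In (c), put $S=\exp(\beta_0^\top X)-\exp(z_0)\ge0$ and $\ell_v(X)=\exp(a\beta_0^\top X-e^vS)$. Then $|\partial_v^j\ell_v(X)|\le K_j\exp(-e^vS/2)$. Since $S\asymp\beta_0^\top X-z_0$, condition \eqref{doubling} implies $P^\ast(S\le2y)\le KP^\ast(S\le y)$. Therefore
\[
\Es e^{-e^vS/2}=\int_0^\infty e^{-y}P^\ast(S\le2ye^{-v})\,dy\le K\Es e^{-e^vS}\le K\Es\ell_v(X).
\]
This proves (C7). \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arellano, M. and Bonhomme, S. (2023). Recovering latent variables by matching. \emph{J. Amer. Statist. Assoc.} 118, 693--706.

Arras, B. and Houdr\'e, C. (2019). \emph{On Stein's Method for Infinitely Divisible Laws with Finite First Moment}. Springer.

Breslow, N. and Crowley, J. (1974). A large sample study of the life table and product limit estimates under random censorship. \emph{Ann. Statist.} 2, 437--453.

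Calder\'on, A. P. (1965). Commutators of singular integral operators. \emph{Proc. Natl. Acad. Sci. USA} 53, 1092--1099.

Chen, L.-P. (2018). Semiparametric estimation for the transformation model with length-biased data and covariate measurement error. arXiv:1812.10758. Published in \emph{J. Stat. Comput. Simul.} 90 (2020), 420--442.

Chen, L.-P. and Yi, G. Y. (2021). Semiparametric methods for left-truncated and right-censored survival data with covariate measurement error. \emph{Ann. Inst. Statist. Math.} 73, 481--517.

Cheng, S. C. and Wang, N. (2001). Linear transformation models for failure time data with covariate measurement error. \emph{J. Amer. Statist. Assoc.} 96, 706--716.

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.} 89, 1314--1328.

Fuller, W. A. (1987). \emph{Measurement Error Models}. Wiley.

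Gill, R. (1983). Large sample behaviour of the product-limit estimator on the whole line. \emph{Ann. Statist.} 11, 49--58.

Huang, Y. and Wang, C. Y. (2000). Cox regression with accurate covariates unascertainable: a nonparametric-correction approach. \emph{J. Amer. Statist. Assoc.} 95, 1209--1219.

Jurek, Z. J. and Vervaat, W. (1983). An integral representation for selfdecomposable Banach space valued random variables. \emph{Z. Wahrsch. Verw. Gebiete} 62, 247--262.

Mandal, S., Wang, S. and Sinha, S. (2019). Analysis of linear transformation models with covariate measurement error and interval censoring. \emph{Stat. Med.} 38, 4642--4655.

Nakamura, T. (1992). Proportional hazards model with covariates subject to measurement error. \emph{Biometrics} 48, 829--838.

Politis, D. N. and Romano, J. P. (1999). Multivariate density estimation with general flat-top kernels of infinite order. \emph{J. Multivariate Anal.} 68, 1--25.

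Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. \emph{Inf. Inference} 8, 691--717.

R\"osler, U. (1991). A limit theorem for ``Quicksort''. \emph{RAIRO Inform. Th\'eor. Appl.} 25, 85--100.

Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

Shen, Y., Ning, J. and Qin, J. (2009). Analyzing length-biased data with semiparametric transformation and accelerated failure time models. \emph{J. Amer. Statist. Assoc.} 104, 1192--1202.

Sinha, S. and Ma, Y. (2014). Semiparametric analysis of linear transformation models with covariate measurement errors. \emph{Biometrics} 70, 21--32.

Sinha, S. and Ma, Y. (2016). Analysis of proportional odds models with censoring and errors-in-covariates. \emph{J. Amer. Statist. Assoc.} 111, 1301--1312.

Sudheesh, K. K., Mathew, D. C., Mathew, L. and Xie, M. (2022). Semiparametric transformation model with measurement error in covariates: an instrumental variable approach. arXiv:2204.12724.

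van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wang, X. and Wang, Q. (2015). Estimation for semiparametric transformation models with length-biased sampling. \emph{J. Statist. Plann. Inference} 156, 80--89.

Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. \emph{Ann. Probab.} 6, 523--531.

\endgroup
\end{document}
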